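# Exponential Lower Bounds for Interval Branch and Bound on Random Underdetermined Least Squares Functions, for All Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval branch and bound without derivatives takes its lower bounds from a formula for the objective function, and equivalent formulas can behave very differently. We show that for typical, sufficiently underdetermined least squares functions no formula is good on all boxes. Let $f(x)=\|Ax-b\|^2$, where $b$ is a unit vector and $A$ is a Gaussian $d\times n$ matrix with $n\ge d^{18}$. With probability tending to one, the following holds. For every formula for $f$, chosen before the search box, there is a face of the unit cube on which $f\ge 1/3$, but on which a lower bound above $6/d$ requires formula length or number of subboxes at least $\exp(cd/\ln^4 d)$. Arbitrary unary and binary standard functions, constraint propagation and all axis-parallel branching rules are allowed. For $n$ polynomial in $d$, the exponent is optimal up to logarithmic factors. For $n\ge 2d$ we obtain the bound $\exp(d^{1/19})$ on larger boxes. No complexity assumption is used. In contrast, in exact arithmetic a formula of polynomial length ranks boxes of equal width correctly, up to an inverse polynomial error.

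**Mathematics Subject Classifications (2020)** 65G30, 90C26, 68Q17.

**Key words:** Global optimization, interval arithmetic, dependency problem, monotone circuits.

## 1. Introduction

Bound constrained global optimization asks for

$$f^*(X):=\min\{f(x)\mid x\in X\}, \tag{1}$$

where $X\subseteq\mathbb R^n$ is a box. A verified method must find a good point, and it must also prove a lower bound. The simplest source of lower bounds is the *natural interval extension* of Moore [21]: one takes a formula for $f$ and evaluates it on intervals.

Jansson and Knüppel [17] combined such bounds with bisection and local descent, and deliberately avoided derivatives. They observed that the bounds are often poor, but tend to put boxes of equal size in the right order, so that minimizers are found early. The cost of a good lower bound was much less predictable. Their lists hold a single box for Griewank's function in 50 variables, and thousands of boxes for Hartman's function in three.

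The natural extension depends on the formula as well as on the function. One may therefore hope that the bad cases are caused by bad formulas. This raises a basic question about the derivative-free approach. *If problem (1) is easy for a function $f$, can $f$ be written so that interval branch and bound is efficient?*

The known results on interval methods leave this open. Computing ranges of polynomials is NP-hard [11], but this says nothing about convex problems. The cluster effect [10, 26] and Hertling's limit on the order of convergence [15] concern small boxes in fixed dimension. For neural networks, interval evaluation can be made arbitrarily accurate if large networks are allowed [2], although it cannot always be made exact [20].

The closest work is in the discrete setting. Bessiere et al. [5] and Gwynne and Kullmann [13] used lower bounds for monotone circuits to show that certain constraints have no short encoding with strong propagation. Ikenmeyer et al. [16] did the same for three-valued evaluation of Boolean circuits. Gläser and Pfetsch [12] applied monotone real circuits to branch and bound for integer programs. We use the same connection. The available circuit lower bounds, for example for matching [7], concern specially constructed combinatorial problems; see [22] for their relation to linear programming. They do not say whether the obstruction is rare or typical.

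We show that it is typical, already for

$$f(x)=\|Ax-b\|^2,\qquad A\in\mathbb R^{d\times n}, \tag{2}$$

with a Gaussian matrix $A$ and $n\ge2d$. Problem (1) is then easy. It is convex, and the tangent plane at a minimizer gives the exact lower bound from one gradient. Nevertheless, for every formula there is a box on which branch and bound needs superpolynomial work. For $n=d^{18}$, the best possible work for a bound of constant accuracy lies between $\exp(cd/\ln^4d)$ and $\exp(Cd\ln d)$. The formula may depend on $A$ and $b$ in any way, but it is fixed before the box is given. The branching may depend on the box in any way.

The main new tool is a sunflower lemma for the set of points in a Gaussian halfspace. The usual robust sunflower lemma [1] concerns random sets with independent elements. Here there are far more points than dimensions, so independence is not available.

We also show that the ordering observed in [17] can be achieved for every function (2), by a specially constructed formula of polynomial length. So comparing boxes and discarding boxes have different complexities.

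The paper is organized as follows. Section 2 defines the class of methods and reduces branching to a monotone circuit. Section 3 contains the lower bounds. Section 4 contains the upper bounds, and Section 5 gives conclusions and open cases.

## 2. The Methods

Intervals are closed, and may be empty or unbounded. We put $\inf\emptyset=+\infty$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1_S$ is the indicator vector of a set $S$.

An *interval program* of length $s$ takes a box $Y$ and computes intervals $V_1,\dots,V_s$. Each $V_j$ is a constant interval, a side $Y_i$, or $\Phi(V_k,V_l)$ with $k,l<j$. Here $\Phi$ may be any inclusion isotone operation, and may be different at each step.

A *test* is an interval program together with a number $t$. It *discards* $Y$ if $\inf V_s>t$. If it discards a box, it discards all subboxes. A test is *safe* for a set $P$ if it discards no box that meets $P$. Only boxes in a fixed domain, usually $[0,1]^n$, are considered.

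A *formula* is a straight-line program with arbitrary real constants and arbitrary unary and binary real functions. Its natural extension $F=[\underline F,\overline F]$ replaces each function by the closed hull of its exact range. This is an interval program. If the formula equals $f$ on the domain, then the test $\underline F(Y)>t$ is safe for $\{x\mid f(x)\le t\}$. Outward rounding, or any other rigorous implementation of the operations, can only lower $\underline F$.

A *subdivision tree* for $X$ is a binary tree of boxes with root $X$. Each inner box is cut into its two children by a hyperplane $x_i=\text{const}$. The tree is *complete* for a test if all its leaves are discarded.

Suppose that a branch and bound method, such as that of [17], returns a lower bound greater than $t$. Then every box that it has deleted or kept satisfies $\underline F(Y)>t$. So the method has built a complete tree for this test. It suffices to bound the size of complete trees.

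A *monotone circuit* has inputs and output in $\{0,1\}$. Its gates are arbitrary nondecreasing functions of at most four arguments in $[-\infty,\infty]$. Its size is the number of gates.

An interval program is a monotone computation. Represent an interval $V$ by the pair $(-\inf V,\sup V)$, and read any pair $(z,z')$ as $\{x\in\mathbb R\mid -z\le x\le z'\}$. Each step then becomes two gates.

Branching can be made monotone too. For each coordinate $i$, let $\Gamma_i$ be a finite nonempty family of nonempty intervals, called *cells*, and put $\nu:=\sum_i|\Gamma_i|$. In our main applications the cells are single points. A tree is *admissible* if no cut passes through the interior of a cell of the coordinate being cut. For point cells, every tree is admissible. For $D=(D_i)$ with $D_i\subseteq\Gamma_i$, let $\square D$ be the box whose $i$-th side is the hull of the cells in $D_i$.

The following procedure is an interval version of iterated unit propagation [18].

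```
procedure SHAVE(k, D);
begin
  if k > 0 then repeat ν times
    for all i and all cells c in D_i, simultaneously, do
      if SHAVE(k−1, D with D_i replaced by {c}) = 0 then delete c from D_i;
  if some D_i is empty or the test discards □D then return 0 else return 1;
end;
```

**LEMMA 1.** *Let a test of length $s$ be safe for $P$. Then:*

1. *As a function of the $\nu$ bits describing $D$, $\mathrm{SHAVE}(k,D)$ has a monotone circuit of size at most $(3\nu^2)^k(2s+5\nu)$.*
2. *If there is $x\in P$ such that each $x_i$ lies in a cell of $D_i$, then $\mathrm{SHAVE}(k,D)=1$.*
3. *If $\square D\subseteq X$ and $X$ has a complete admissible tree with fewer than $2^{k+1}$ leaves, then $\mathrm{SHAVE}(k,D)=0$.*

*Proof.* 1. For $k=0$, the endpoints of $\square D$ take $2\nu$ gates and the check for empty $D_i$ takes $2\nu$ gates. The program takes $2s$ gates and the output takes one. The sizes $\sigma_k$ then satisfy $\sigma_{k+1}\le\nu^2(\sigma_k+1)+\sigma_0\le3\nu^2\sigma_k$.

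2\. By induction on $k$, a cell containing $x_i$ is never deleted. The final box contains $x$ and is not discarded.

3\. For $k=0$ the box $X$ itself is discarded, and so is $\square D$.

Let $k>0$. After $\nu$ rounds the procedure has reached a fixed point $D^*$. We may assume that no $D_i^*$ is empty. Suppose that $\square D^*$ lies in an inner box of the tree, cut in coordinate $i$ into $Y'$ and $Y''$. One of the two subtrees, say that of $Y'$, has fewer than $2^k$ leaves. By induction, any cell of $D^*_i$ contained in $Y'_i$ would be deleted. Hence all cells of $D^*_i$ lie in $Y''_i$, and $\square D^*\subseteq Y''$. Descending in this way, we find that $\square D^*$ lies in a leaf. It is therefore discarded. ∎

**REMARKS.**

1. The model includes the intersection of several natural extensions. It also includes forward and backward propagation of the constraint $f(x)\le t$, and of any redundant constraints, for a fixed number of steps.

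2. Contraction of boxes is covered as well. Let an interval program $\mathcal C$ map each box $Y$ to a subbox containing $Y\cap P$. Suppose that a method applies $\mathcal C$ at every node and ends with $N$ leaves. Make the same cuts without contracting. For each resulting leaf $Y$, induction along its path shows that $\mathcal C^N(Y)$ lies in the box that the method discarded there. So this tree is complete for the safe test that first applies $\mathcal C$ exactly $N$ times. This changes only the constants in our bounds.

3. The model does not include bounds that are rebuilt from the midpoint of the current box, from a local minimizer, or from the solution of a linear program.

## 3. Lower Bounds

A *Gaussian matrix* has independent $N(0,1)$ entries. All asymptotics refer to $d\to\infty$, and $d$ is assumed to be sufficiently large.

**THEOREM 1.** *There is an absolute constant $c>0$ with the following property. Let $b\in\mathbb R^d$ be a unit vector, let $A$ be a Gaussian $d\times n$ matrix with $n\ge d^{18}$, and let $f$ be given by (2).*

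*With probability $1-o(1)$ over $A$, there is a probability distribution on the faces $X$ of $[0,1]^n$ for which the following holds. For every test of length at most $\exp(cd/\ln^4d)$ that is safe for $\{f\le 6/d\}$, a random face satisfies both of these conditions with probability $1-o(1)$:*

1. *$f^*(X)\ge1/3$.*
2. *Every complete subdivision tree for $X$ has more than $\exp(cd/\ln^4d)$ leaves.*

The faces will contain the origin, so that $f^*(X)\le f(0)=1$. The accuracy that cannot be reached is therefore very modest.

We use two standard facts.

- If $U$ is a Gaussian $d\times k$ matrix with $k\le d$, then all singular values of $U/\sqrt d$ lie within $\sqrt{k/d}+t$ of $1$, with probability at least $1-2e^{-dt^2/2}$ [9].
- If a closed set has standard Gaussian measure at least $1/2$, then the points at distance more than $\rho$ from it have measure at most $e^{-\rho^2/2}$ [19].

**The construction.** With a small absolute constant $c_0>0$, put

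$$q:=d^{17},\quad r:=d^{14},\quad p:=d^{-15},\quad h:=\Big\lfloor\frac{c_0d}{\ln d}\Big\rfloor,\quad m:=\Big\lfloor\frac{h}{800\ln^3d}\Big\rfloor,\quad L:=4m. \tag{3}$$

By rotation invariance we may take $b=e_1$. Write the $i$-th column of $A$ as $(\alpha_i,\sqrt{d-1}\,u_i)$ with $u_i\in\mathbb R^{d-1}$. With probability $1-o(1)$ there are at least $q$ indices with $\alpha_i\in[1,2]$. Let $I$ consist of the first $q$ of them. All coordinates outside $I$ will be zero, and are treated as constants.

Let $U$ have the columns $u_i$, $i\in I$. These are independent of the choice of $I$. Apply the first fact above with $t=1/20$, and take a union bound over at most $q^{2h}$ sets of columns. With probability $1-o(1)$ we obtain

$$0.9\|x\|\le\|Ux\|\le1.1\|x\|\quad\text{if $x$ has at most $2h$ nonzero entries.} \tag{4}$$

With probability $1-o(1)$ we also have $\|\sum_{i\in I}u_i\|^2\le2q$. We fix a matrix $A$ with these properties.

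For a standard Gaussian vector $y\in\mathbb R^{d-1}$ define

$$G_y:=\{i\in I\mid\langle u_i,y\rangle\ge2\},\qquad X_y:=\{x\in[0,1]^n\mid x_i=0\text{ for }i\notin G_y\}.$$

Let $S$ contain each element of $I$ independently with probability $p$. Put $\tau:=1/(p\sum_{i\in I}\alpha_i)$. Since $pq=d^2$, we have $\tau\le d^{-2}$.

**LEMMA 2.**

1. *If $\|y\|^2\le2(d-1)$, then $f(x)\ge1/3$ for all $x\ge0$ supported on $G_y$.*
2. *With probability at least $1/2$, the point $x=\tau\mathbf 1_S$ satisfies $f(x)+\|x\|^2\le6/d$.*

*Proof.* 1. Let $z:=(1,-y/\sqrt{d-1})$. Its inner product with the $i$-th column is $\alpha_i-\langle u_i,y\rangle$, which is nonpositive for $i\in G_y$. Hence $\langle z,b-Ax\rangle\ge1$, while $\|z\|^2\le3$.

2\. The first component of $Ax-b$ has mean zero and variance at most $4\tau^2pq\le4/d^2$. The other components contribute to $\mathbb Ef(x)$ at most

$$\tau^2(d-1)(2p^2q+1.21pq)\le2(d-1)/d^2.$$

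Also $\mathbb E\|x\|^2\le1/d^2$. The total is at most $3/d$, and Markov's inequality applies. ∎

We shall show that a small monotone circuit that often accepts $S$ almost always accepts $G_y$. The first step is to move $y$ so that a prescribed small set enters $G_y$, while all other inner products change little. The required vectors are approximate dual certificates, as in Candès and Tao [6]. Put $\delta:=2\sqrt{L/h}$.

**LEMMA 3.** *For every $T\subseteq I$ with $|T|\le L$ there is a vector $v_T$ with*

$$\|v_T\|^2\le\tfrac54|T|,\qquad \|U^{\mathsf T}v_T-\mathbf 1_T\|_\infty\le\delta.$$

*Proof.* Let $j:=|T|$ and $\rho:=\frac{10}9\sqrt j$. By the minimax theorem,

$$\min_{\|v\|\le\rho}\|U^{\mathsf T}v-\mathbf 1_T\|_\infty=\max_{\|x\|_1\le1}\big(\langle x,\mathbf 1_T\rangle-\rho\|Ux\|\big).$$

Given $x$, divide $I\setminus T$ into blocks $B_1,B_2,\dots$ of $h$ indices in order of decreasing $|x_i|$. The last block may be shorter. For $k\ge2$ we have $\|x_{B_k}\|\le\|x_{B_{k-1}}\|_1/\sqrt h$. By (4),

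$$0.9\|x_T\|\le\|Ux_{T\cup B_1}\|\le\|Ux\|+1.1\|x\|_1/\sqrt h.$$

Since $\langle x,\mathbf 1_T\rangle\le\sqrt j\,\|x_T\|$, the maximum is at most $\frac{11}9\sqrt{j/h}\le\delta$. ∎

A random set $M$ is *$r$-spread* if $\Pr(T\subseteq M)\le r^{-|T|}$ for all $T$. The next lemma is the core of the paper. Its proof adapts the minimal fragments of Park and Pham [23]. Moving $y$ disturbs every inner product slightly, and this destroys exact minimality. We compensate by comparing fragments at neighbouring thresholds. Gaussian concentration then turns a constant failure probability into an exponentially small one.

**LEMMA 4.** *Let $\mathcal F$ be a family of $\ell$-element subsets of $I$, where $1\le\ell\le L$. Suppose that a uniformly random member of $\mathcal F$ is $r$-spread. Then*

$$\Pr(G_y\text{ contains no member of }\mathcal F)\le\eta:=e^{-h/4}.$$

*Proof.* Let $W$ contain each element of $I$ with probability $1/(4h)$, independently of each other and of $y$. Put

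$$H_\theta(y,W):=\{i\in W\mid\langle u_i,y\rangle\ge\theta\}.$$

In Steps 1 and 2 we show that

$$\Pr\big(H_3(y,W)\text{ contains no member}\big)=o(1). \tag{5}$$

*Step 1.* Put $\lambda:=\sqrt{3\ln d}$, $\kappa:=\lceil\log_2L\rceil$ and $\theta_k:=4-2k\lambda\delta$. We have $\kappa\le2\ln d$ and $L/h\le1/(200\ln^3d)$. Therefore $\theta_\kappa\ge3$.

Fix an order on $\mathcal F$. Let $M_k(y,W)$ be the first member contained in $H_{\theta_k-\lambda\delta}(y,W)$, or $\emptyset$ if there is none. Define

$$E_{k,T}:=\{(y,W)\mid |T\cap M_k(y,W)|\ge|T|/2\}.$$

Let $M$ be a uniformly random member, independent of $(y,W)$. Since $\|u_i\|^2\le1.21$, with probability $1-o(1)$ we have

$$\langle u_i,y\rangle\ge-\sqrt{2.5\ln d}\quad\text{for all }i\in M. \tag{6}$$

Suppose that (6) holds and that $H_3(y,W)$ contains no member. We claim that

$$(y+\lambda v_T,\;W\cup T)\in E_{k,T}\quad\text{for some }k<\kappa\text{ and some nonempty }T\subseteq M. \tag{7}$$

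Let $j_k$ be the least size of a set $T\subseteq M$ such that $H_{\theta_k}(y,W)\cup T$ contains a member. The choice $T=M$ is always possible, so $L\ge j_0\ge\dots\ge j_\kappa\ge1$. Since $2^\kappa\ge L$, there is $k<\kappa$ with $j_{k+1}\ge j_k/2$.

Let $T$ attain $j_k$, and put $y':=y+\lambda v_T$ and $W':=W\cup T$. For $i\in T$, Lemma 3 and (6) give

$$\langle u_i,y'\rangle\ge\lambda(1-\delta)-\sqrt{2.5\ln d}\ge4.$$

For $i\notin T$, the inner product changes by at most $\lambda\delta$. Consequently,

$$H_{\theta_k}(y,W)\cup T\ \subseteq\ H_{\theta_k-\lambda\delta}(y',W')\ \subseteq\ H_{\theta_{k+1}}(y,W)\cup T.$$

By the first inclusion, $M':=M_k(y',W')$ is a member. By the second, $M'\subseteq H_{\theta_{k+1}}(y,W)\cup(T\cap M')$. Hence $|T\cap M'|\ge j_{k+1}\ge|T|/2$. This proves (7).

*Step 2.* Fix $T$ with $|T|=j$. The law of $(y+\lambda v_T,W\cup T)$ has a density with respect to the law of $(y,W)$. The second moment of this density is

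$$e^{\lambda^2\|v_T\|^2}(4h)^j\le d^{19j/4}.$$

By the Cauchy–Schwarz inequality,

$$\Pr\big((y+\lambda v_T,W\cup T)\in E_{k,T}\big)\le d^{19j/8}\Pr(E_{k,T})^{1/2}. \tag{8}$$

Now fix $(y,W)$ and count the $j$-element sets $T\subseteq M$ with $(y,W)\in E_{k,T}$. Such a set contains $\lceil j/2\rceil$ elements of $M_k(y,W)$. There are at most $\ell^{\lceil j/2\rceil}$ choices for these elements, and each choice lies in $M$ with probability at most $r^{-j/2}$. The remaining elements can be chosen from $M$ in at most $\ell^{\lfloor j/2\rfloor}$ ways. Thus

$$\mathbb E_M\sum_{T\subseteq M,\,|T|=j}\Pr(E_{k,T})\le\ell^jr^{-j/2}.$$

The sum has at most $\ell^j$ terms. A second use of Cauchy–Schwarz gives

$$\mathbb E_M\sum_{T\subseteq M,\,|T|=j}\Pr(E_{k,T})^{1/2}\le\ell^jr^{-j/4}\le d^{-5j/2}.$$

Together with (8), this bounds the probability of (7) by $\kappa\sum_{j\ge1}d^{-j/8}=o(1)$. So (5) holds.

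*Step 3.* Call $y$ *good* if, for every $B\subseteq I$ with $|B|<h$, some member disjoint from $B$ has $\langle u_i,y\rangle\ge3$ on all its elements. The good vectors form a closed set.

If $y$ is not good, choose a set $B$ that shows this. With probability at least $3/4$, the set $W$ misses $B$, and then $H_3(y,W)$ contains no member. By (5), the good vectors have measure at least $1/2$.

Hence, except with probability $e^{-h/4}$, there is a good $y_0$ with $\|y-y_0\|^2\le h/2$. Let

$$B:=\{i\in I\mid|\langle u_i,y-y_0\rangle|>1\}.$$

If $B$ had at least $h$ elements, then (4), applied to $h$ of them, would give $h<1.21\,h/2$. So $|B|<h$. Since $y_0$ is good, some member avoids $B$ and has inner products at least $3$ with $y_0$. This member lies in $G_y$. ∎

We now apply Razborov's approximation method [25]. We use the robust sunflower form of [8], and handle real gates following Pudlák [24]; see also [14]. Subsets of $I$ serve as circuit inputs through their indicator vectors.

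**LEMMA 5.** *Suppose that a monotone circuit of size at most $d^m$ accepts $S$ with probability at least $1/2$. Then it accepts $G_y$ with probability at least $1-e^{-h/8}$.*

*Proof.* A *table* $\varphi$ assigns a value in $[-\infty,\infty]$ to each $K\subseteq I$ with $|K|\le L$. For $G\subseteq I$, let $\varphi[G]$ be the largest value $\varphi(K)$ with $K\subseteq G$. Call $\varphi$ *closed* if, for every $K$ and every value $t$ of the table,

$$\Pr(K\subseteq G_y\text{ and }\varphi[G_y]<t)\le\eta\quad\Longrightarrow\quad\varphi(K)\ge t. \tag{9}$$

*Closing a table.* Go through the values $t$ in decreasing order. As long as some $K$ violates (9) for the current $t$, raise $\varphi(K)$ to $t$. This does not affect (9) for larger values. Each $K$ is raised at most once, and each raise changes $\varphi[G_y]$ with probability at most $\eta$. There are at most $d^{18L}$ sets $K$. So we obtain a closed table $\bar\varphi\ge\varphi$ with

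$$\Pr(\bar\varphi[G_y]\ne\varphi[G_y])\le d^{18L}\eta. \tag{10}$$

*Essential sets.* Call $K$ *essential* if $\bar\varphi(K)>\bar\varphi(K')$ for all proper subsets $K'$ of $K$. The maximum $\bar\varphi[G]$ is always attained at an essential set.

We claim that there are at most $r^\ell$ essential sets of size $\ell\ge1$. Suppose that there are more. Let $n_K$ count the essential $\ell$-element sets containing $K$, and choose $K$ to maximize $n_Kr^{|K|}$. The empty set gives a value above $r^\ell$, so $|K|<\ell$. Delete $K$ from the $n_K$ sets containing it. By the choice of $K$, the resulting family satisfies the hypothesis of Lemma 4.

Let $t$ be the least value of $\bar\varphi$ on those $n_K$ sets. Lemma 4 shows that the left side of (9) holds for $\bar\varphi$, $K$ and $t$. Hence $\bar\varphi(K)\ge t$. This contradicts the fact that the set attaining $t$ is essential, and the claim follows.

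Since $rp=1/d$, for every $k\ge0$ we obtain

$$\Pr(S\text{ contains an essential set of size}>k)\le2d^{-k-1}. \tag{11}$$

*Approximating the circuit.* For each gate $g$ we construct a nondecreasing function $\tilde g$ on the subsets of $I$. It will have the property that $\tilde g(G)=\tilde g(K)$ for some $K\subseteq G$ with $|K|\le m$. Inputs and constants have this property and are left unchanged.

For a gate $g=\psi(g_1,\dots,g_4)$, define the table

$$\varphi(K):=\psi(\tilde g_1(K),\dots,\tilde g_4(K)).$$

Since $L=4m$, we have $\varphi[G]=\psi(\tilde g_1(G),\dots,\tilde g_4(G))$ for every $G$. Put

$$\tilde g(G):=\max\{\bar\varphi(K)\mid K\subseteq G,\ |K|\le m\}.$$

By (10) and induction over the gates, $\tilde g(G_y)\le g(G_y)$ holds for all gates, except with probability

$$d^m\,d^{72m}e^{-h/4}\le e^{-h/8}.$$

By (11) with $k=m$ and induction, $\tilde g(S)\ge g(S)$ holds for all gates, except with probability $2/d$.

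Let $g$ be the output gate. By (11) with $k=0$, the set $S$ contains no nonempty essential set of the closed table of $g$, except with probability $2/d$. Since $1/2>4/d$, some accepted set $S$ avoids both exceptions. For this set,

$$1=g(S)\le\tilde g(S)=\bar\varphi(\emptyset).$$

Thus $\tilde g\ge1$ everywhere. It follows that $g(G_y)=1$, except with probability $e^{-h/8}$. ∎

*Proof of Theorem 1.* We use the faces $X_y$. Condition 1 holds with probability $1-o(1)$ by Lemma 2.

Let the test have length $s\le e^{m/60}$. Put $N:=\lfloor e^{m/60}\rfloor$ and $k:=\lfloor\log_2N\rfloor$. For $i\in I$, take the two point cells $0$ and $\tau$, so that $\nu=2q$. Given $G\subseteq I$, let $D_i(G):=\{0,\tau\}$ for $i\in G$, and $D_i(G):=\{0\}$ otherwise.

By Lemma 1, the map $G\mapsto\mathrm{SHAVE}(k,D(G))$ has a monotone circuit. The logarithm of its size is at most

$$50\ln d\,\ln N+\ln s+O(\ln d)\le m\ln d.$$

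By Lemma 2 and part 2 of Lemma 1, this circuit accepts $S$ with probability at least $1/2$. By Lemma 5, it accepts $G_y$ with probability $1-o(1)$.

We have $\square D(G_y)\subseteq X_y$. So whenever the circuit accepts $G_y$, part 3 of Lemma 1 excludes a complete tree for $X_y$ with at most $N$ leaves. Finally, $m$ has order $d/\ln^4d$. ∎

The assumption $n\ge d^{18}$ can be weakened greatly, at the price of a smaller exponent and larger boxes.

**THEOREM 2.** *Let $b$ be a unit vector and let $A$ be a Gaussian $d\times n$ matrix with $n\ge2d$. With probability $1-o(1)$ over $A$, there are a number $f_0\ge1/d$ and a distribution on boxes $X\subseteq[-3d^4,3d^4]^n$ for which the following holds.*

*For every test of length at most $\exp(d^{1/19})$ that is safe for $\{f\le f_0/2\}$, with probability $1-o(1)$ we have $f^*(X)\ge f_0$, and every complete subdivision tree for $X$ has more than $\exp(d^{1/19})$ leaves.*

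*Proof.* Put $d':=\lfloor d^{1/18}\rfloor$. Let $C$ index the first $d-d'$ columns and let $J$ index the next $d$ columns. All other variables are set to zero.

Let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the range of $A_C$. Then $A':=Q^{\mathsf T}A_J$ is a Gaussian $d'\times d$ matrix, independent of $A_C$. Put $\beta:=\|Q^{\mathsf T}b\|\le1$. Minimizing over $x_C$ gives

$$\min_{x_C}f(x)=\|A'x_J-Q^{\mathsf T}b\|^2. \tag{12}$$

With probability $1-o(1)$ the following three bounds hold.

- $\beta^2\ge d'/(2d)$, since $\beta^2$ is the squared length of the projection of $b$ onto a uniformly random $d'$-dimensional subspace.
- $\|A_{C\cup J}\|\le2d$, by the Frobenius norm.
- The least singular value of $A_C$ is at least $d^{-5/2}$. Indeed, each column has distance at least $d^{-2}$ from the span of the others, except with probability $d^{-2}$.

Apply the construction of Theorem 1 to $A'$ and $Q^{\mathsf T}b/\beta$, with $d'$ in place of $d$. Let $X$ be the product of the face $X_y$ in the coordinates $J$ and $[-3d^4,3d^4]$ in each coordinate of $C$. Put $f_0:=\beta^2/3\ge1/d$. By (12) and Lemma 2, we have $f^*(X)\ge f_0$ with probability $1-o(1)$.

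Take a set $S$ satisfying part 2 of Lemma 2, and put $x_J:=\beta\tau\mathbf 1_S$. The minimizer in (12) has norm at most $d^{5/2}(1+2d^{3/2})\le3d^4$. Round its entries towards zero to multiples of $d^{-3}$. The resulting change in $Ax$ is orthogonal to the residual and has norm at most $2d^{-3/2}$. The rounded point therefore satisfies

$$f(x)\le6\beta^2/d'+4d^{-3}\le f_0/2.$$

Use the point cells $0$ and $\beta\tau$ in the selected coordinates of $J$. In the coordinates of $C$, use all multiples of $d^{-3}$ in $[-3d^4,3d^4]$ as point cells, and include all of them in $D(G)$. Then $\ln\nu=O(\ln d')$. The proof of Theorem 1 gives the lower bound $\exp(c'd'/\ln^4d')$ for an absolute constant $c'>0$. This exceeds $\exp(d^{1/19})$. ∎

**REMARKS.**

1. By Lemma 2, Theorem 1 also holds for the strictly convex function $f(x)+\|x\|^2$.

2. Branching on auxiliary variables does not remove the obstruction. Suppose that a reformulation adds $n'\ge1$ variables in a fixed box, and that every point with $f(x)\le6/d$ has a lift for which the test is safe. Suppose also that each new variable may be cut only at $R\ge1$ prescribed points. Take the intervals between these points as cells. The proof of Theorem 1 then shows that a test of length $s$ with complete trees of at most $N$ leaves for half of the faces $X_y$ must satisfy
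$$\ln s+(1+\ln N)\ln(dn'R)\ge c''d/\ln^3d$$
for an absolute constant $c''>0$.

## 4. Upper Bounds

The results of this section hold for every function (2), and assume exact arithmetic. The first shows that the exponent in Theorem 1 is nearly optimal.

**THEOREM 3.** *Suppose that $\|Ax-b\|\le B$ on $[0,1]^n$, and let $0<\varepsilon\le B$. Then $f$ has a formula of length $O\big(nd+n(1+2B/\varepsilon)^d\big)$ whose natural extension satisfies*

$$\underline F(Y)\ge\max\{0,\sqrt{f^*(Y)}-\varepsilon\}^2\quad\text{for all boxes }Y\subseteq[0,1]^n.$$

*Proof.* Let $Z$ be an $(\varepsilon/B)$-net of the unit sphere in $\mathbb R^d$ with at most $(1+2B/\varepsilon)^d$ points. For $z\in Z$, write

$$l_z(x):=\langle z,b\rangle-\sum_i(A^{\mathsf T}z)_ix_i.$$

Each variable occurs once in this expression, so its natural extension is exact. Since $l_z(x)\le\|Ax-b\|$, the formula

$$\max\Big\{f(x),\ \big(\max\{0,\max_{z\in Z}l_z(x)\}\big)^2\Big\}$$

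equals $f$.

Suppose that $f^*(Y)>0$, and let $z^*$ be the normalized residual $b-Ax^*$ at a minimizer $x^*\in Y$. The optimality condition gives $\langle z^*,b-Ax\rangle\ge\sqrt{f^*(Y)}$ on $Y$. The nearest point of $Z$ loses at most $\varepsilon$. ∎

For a Gaussian matrix with $n$ polynomial in $d$, the number $B$ is polynomial in $d$ with probability $1-o(1)$. A formula of length $\exp(O(d\ln d))$ then proves the bound $1/4$ on every face with $f^*(X)\ge1/3$, without any branching. By Theorem 1, a shorter formula combined with branching can improve the exponent only by a polylogarithmic factor.

We turn to the ordering of boxes. For a box $Y$, let $\omega(Y)$ be the sum of its side lengths. The next theorem makes the overestimation depend only on $\omega(Y)$, up to a small error. It is an interval analogue of Berkowitz's theorem [4] that negations give little help on inputs of a fixed Hamming weight.

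**THEOREM 4.** *Let the entries of $A$ and $b$ be bounded in absolute value by $H\ge1$, and let $\varepsilon>0$. Then $f$ has a formula on $[-1,1]^n$, using only $+,-,\times,\min,\max$, of length polynomial in $n,d,H$ and $1/\varepsilon$, with the following property. For some constant $\mu\ge0$,*

$$\big|\underline F(Y)+\mu\,\omega(Y)-f^*(Y)\big|\le\varepsilon\quad\text{for all boxes }Y\subseteq[-1,1]^n.$$

*Proof.* We first approximate $f^*(Y)$ by a piecewise linear program in the endpoints $\underline Y_i,\overline Y_i$. Run the projected gradient method on $Y$ from its lower corner, with step size $1/\Lambda$, where $\Lambda:=2ndH^2\ge2\|A\|^2$. After $k$ steps the error is at most $2\Lambda n/k$ [3]. Each step uses only linear operations, $\min$ and $\max$.

Evaluate $f$ at the last iterate, replacing each square by a maximum of polynomially many tangents. We obtain a program $\Psi$ of polynomial length with $|\Psi(Y)-f^*(Y)|\le\varepsilon/2$. Its operations are addition, multiplication by constants, $\min$ and $\max$.

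Define the formulas

$$O(x):=\sum_j(x_j-x_j),\qquad O_i(x):=\sum_{j\ne i}(x_j-x_j).$$

Their interval values have lower endpoints $-\omega$ and $-\omega+\overline Y_i-\underline Y_i$.

For each quantity $g$ computed by $\Psi$, we construct two formulas $e_g^+$ and $e_g^-$. Their lower endpoints will be $g-\mu_g\omega$ and $-g-\mu_g\omega$, for a constant $\mu_g\ge0$.

- For $g=\underline Y_i$, take $x_i+O$ and $-x_i+O_i$.
- For $g=\overline Y_i$, take $x_i+O_i$ and $-x_i+O$.
- Constants, sums and positive multiples are immediate. Negation exchanges $e_g^+$ and $e_g^-$.
- For $\max(g,g')$, first add nonnegative multiples of $O$ to make $\mu_g=\mu_{g'}$. Then take $\max(e_g^+,e_{g'}^+)$ and $\min(e_g^-,e_{g'}^-)$. Minima are treated in the same way.

Let $e:=e_\Psi^+$ and $\mu:=\mu_\Psi$. Taking $Y$ to be a single point shows that $|e(x)-f(x)|\le\varepsilon/2$. Hence the formula

$$e(x)+\max\big\{-\varepsilon/2,\ \min\{\varepsilon/2,\ f(x)-e(x)\}\big\}$$

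equals $f$ on the cube. The interval value of its second term always lies in $[-\varepsilon/2,\varepsilon/2]$. This proves the estimate. ∎

Consider the descent rule of [17], which bisects cyclically and continues with the half having the smaller lower bound. The two halves have the same $\omega$. With the formula of Theorem 4, each step therefore raises the minimum over the current box by at most $2\varepsilon$.

For a tolerance $\varepsilon_0\in(0,1)$, take $k=O(n\ln(2ndH/\varepsilon_0))$ steps and $\varepsilon=\varepsilon_0/(4k)$. The midpoint of the final box is then $\varepsilon_0$-optimal, for every starting box in the cube. Yet Theorem 1 applies to this formula as well.

The formula has a gradient method built into it, and is not meant for practical use. It shows that a short formula can carry all the information needed to find the minimizer. The lower bound concerns what its interval values can prove.

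## 5. Conclusion

For almost all Gaussian least squares functions with $n\ge2d$, no formula fixed in advance makes derivative-free interval branch and bound efficient on all boxes. This remains true with constraint propagation and with optimal axis-parallel branching. For $n=d^{18}$, the best possible work for a bound of constant accuracy is determined up to logarithmic factors in the exponent.

In the method of [17], the point found by local descent contributes to the bounds only through the upper bound. Our lower bounds hold even if $f^*(X)$ is known from the start. For the functions considered here, the same point yields the lower bound at once through its tangent plane. So local search can remove the exponential cost, provided that its result also enters the lower bound.

The results are asymptotic. The exponents $18$ and $1/19$ have not been optimized, and the constants say nothing about small dimensions. We have not proved a lower bound for square or tall Gaussian matrices, or for quadratics with bounded condition number. It also remains open whether Theorem 2 holds with $\exp(cd)$ in place of $\exp(d^{1/19})$.

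## Appendix. Symbol Index

| Symbol | Meaning |
|---|---|
| $f^*(X)$ | minimum of $f$ on the box $X$ |
| $\underline F(Y)$ | lower endpoint of a natural extension |
| $s$, $N$ | length of a test, number of leaves |
| $\Gamma_i$, $\nu$ | cells in coordinate $i$, total number of cells |
| $q,r,p,h,m,L$ | parameters defined in (3) |
| $I$, $u_i$ | selected columns, their scaled parts orthogonal to $b$ |
| $G_y$, $X_y$ | columns in a Gaussian halfspace, the corresponding face |
| $S$, $\tau$ | random support and scale of a near-solution |
| $v_T$, $\delta$ | shift vector and its error in Lemma 3 |
| $\eta$ | failure probability in Lemma 4 |
| $\omega(Y)$ | sum of the side lengths of $Y$ |
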